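# Causal Comparison of Non-deterministic Linear Systems by (γ,δ)-Similarity in $\mathcal L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The notion of (γ,δ)-similarity asks for a disturbance under which one stable linear system approximately reproduces a given trajectory of another. This disturbance may depend on the future. For the $\mathcal L_2$ norm, it is known that it can be generated by state feedback at no cost. We determine the worst-case cost of causality, up to a logarithmic factor, for the channel-wise $\mathcal L_p$ norm with $1<p<\infty$. For stable linear systems of total order $n$, similarity implies causal similarity once $\gamma$ and $\delta$ are multiplied by $C_p\,n^{|1-2/p|}\log^2(2n)$, where $C_p$ depends only on $p$. The power of $n$ cannot be lowered, so $p=2$ is the only exponent in this range for which the cost is bounded. The causal law is nonlinear in general, and our proof of its existence is not constructive. Nonlinearity matters: for $p>2$, linear time-invariant laws can require a factor of order $n^{2-4/p}$. The upper bound rests on a matrix version of Hardy's lemma on monotone weights.

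## I. Introduction

Large control systems are analyzed and designed by replacing their components with simpler models. Such a replacement is justified by a relation which guarantees that every trajectory of one system is closely matched by a trajectory of another. When the matching system is non-deterministic, this guarantee has two readings. The match may be chosen after the whole trajectory is known, or it may have to be produced as the trajectory unfolds. The first reading suffices for verification, whereas the second is needed when the match is implemented by a controller. In this paper, we determine how far apart the two readings are for linear systems.

The distinction is that between language inclusion and simulation. Simulation relations for linear systems were developed in [2], [3]. Approximate versions of both notions were introduced in [4], where approximate simulation is shown to imply approximate language inclusion. Simulation functions and their causal interfaces have since become the basis of hierarchical control [5]–[7]. These methods give sufficient conditions, and for non-deterministic systems the converse implication fails in general.

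A notable exception is the (γ,δ)-similarity of Pirastehzad, van der Schaft, and Besselink [1]. It is defined on whole $\mathcal L_2$ trajectories, yet it is equivalent to the existence of a state feedback and a storage function. This equivalence underlies its characterization by a linear matrix inequality. It has a counterpart in $H_\infty$ control [8] and is closely related to the theorems of Sarason [9] and Arveson [10]. All of these results depend on Hilbert space geometry. The extension to signals outside $\mathcal L_2$ is named in [1] as a direction for future work.

The goal of this paper is to establish what remains of this equivalence in $\mathcal L_p$, $1<p<\infty$. The systems are stable and linear, $n$ is the sum of their orders, and the $\mathcal L_p$ norm is taken over both time and channels. The contributions are as follows.

First, we prove a converse theorem. Similarity implies causal similarity, and hence the existence of a convex storage function, after $\gamma$ and $\delta$ are multiplied by $C_p\,n^{|1-2/p|}\log^2(2n)$. This factor does not depend on the poles, the zeros, or the number of channels.

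Second, we show that a factor of order $n^{|1-2/p|}$ is necessary in the worst case, even if arbitrary nonlinear and time-varying laws are allowed.

Third, for $p>2$, we give single-input single-output systems for which every stable linear time-invariant law needs a factor of order $n^{2-4/p}$. Nonlinear laws thus outperform such laws by a power of $n$. No such advantage exists in $H_\infty$ control [11], while an advantage for the peak norm was found in [12].

Our open-loop benchmark differs from the non-causal controller of regret-optimal control [13], which acts on the whole time axis. Here, as in [1], the systems are at rest when the input starts. The exponent we obtain for gains is the one in Lewis's theorem on $n$-dimensional subspaces of $L_p$ [14]. That theorem concerns a single subspace, whereas causality couples one subspace for each starting time. We handle this coupling by a new matrix inequality, and combine it with two standard tools: duality for non-anticipative decisions [15] and Burkholder's inequality [16].

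The paper is organized as follows. Section II defines the two notions of similarity. Section III characterizes the causal notion and proves the converse theorem. Section IV gives the lower bounds, and Section V concludes. The matrix inequality is proved in the Appendix.

*Notation.* Throughout, $1<p<\infty$, $r=p/(p-1)$, and
$$\theta=|1/2-1/p|=|1/2-1/r|.$$
For a vector $x$, we write $|x|_p=(\sum_c|x_c|^p)^{1/p}$, and $\operatorname{col}$ stacks vectors. The space $\mathcal L_p$ of signals on $[0,\infty)$ has the norm $\|u\|_p=(\int_0^\infty|u(t)|_p^p\,dt)^{1/p}$. We write $\langle u,v\rangle=\int u^Tv\,dt$, and $\hat u$ is the Laplace transform of $u$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $p$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Monotonicity of symmetric matrices refers to the semi-definite order $\preceq$.

## II. (γ,δ)-Similarity in $\mathcal L_p$

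Consider the systems
$$\Sigma_i:\quad \dot x_i=A_ix_i+B_iu_i+E_id_i,\qquad y_i=C_ix_i,\qquad x_i(0)=0, \tag{1}$$
for $i=1,2$, with state $x_i\in\mathbb R^{n_i}$, input $u_i$, disturbance $d_i$, and output $y_i$. The matrices $A_i$ are Hurwitz, and $n=n_1+n_2$. For $p=2$, the following is [1, Definition 1].

**Definition 1.** For $\gamma,\delta>0$, the system $\Sigma_2$ is *(γ,δ)-similar to $\Sigma_1$ in $\mathcal L_p$* if there exist $\varepsilon,\eta,\mu>0$ such that, for all $u_1,u_2,d_1\in\mathcal L_p$, some $d_2\in\mathcal L_p$ satisfies
$$\|y_1-y_2\|_p^2\le\gamma\|u_1-u_2\|_p^2+(\delta-\varepsilon)\|\operatorname{col}(u_1,u_2)\|_p^2+(\mu-\varepsilon)\|d_1\|_p^2-\eta\|d_2\|_p^2. \tag{2}$$

A map between signal spaces is *causal* if, for every $t$, arguments that agree almost everywhere on $[0,t]$ have images that agree almost everywhere on $[0,t]$. Neither linearity nor continuity is required.

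**Definition 2.** The system $\Sigma_2$ is *causally (γ,δ)-similar to $\Sigma_1$ in $\mathcal L_p$* if, in Definition 1, $d_2$ can be given by a causal map of $(u_1,u_2,d_1)$. We call this map a *law*.

**Remark 1.** Suppose that $\Sigma_1$ is a planning model and that $d_2$ is the control input of a plant $\Sigma_2$. Definition 1 says that the plant can follow any plan announced in full at time zero. Definition 2 says that it can follow a plan that is revised during operation.

## III. Characterization

In this section, we show that Definition 1 implies Definition 2 with larger parameters. We first absorb the weights in (2) into the signals. Let
$$w=\operatorname{col}\big(\sqrt{\gamma+\delta}\,(u_1-u_2),\ \sqrt\delta\,u_2,\ \sqrt\mu\,d_1\big),\qquad d=\sqrt\eta\,d_2 .$$
With $x=\operatorname{col}(x_1,x_2)$ and $Cx=y_1-y_2$, we obtain a composite system
$$\dot x=Ax+Bd+Ew,\qquad z=\operatorname{col}(Cx,d),\qquad x(0)=0, \tag{3}$$
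of order $n$, with $A$ Hurwitz. The triangle inequality gives
$$\begin{aligned}
\|z\|_p^2&\asymp\|y_1-y_2\|_p^2+\eta\|d_2\|_p^2,\\
\|w\|_p^2&\asymp\gamma\|u_1-u_2\|_p^2+\delta\|\operatorname{col}(u_1,u_2)\|_p^2+\mu\|d_1\|_p^2 .
\end{aligned} \tag{4}$$

We say that (3) has *open-loop gain at most $K$* if every $w\in\mathcal L_p$ admits a $d\in\mathcal L_p$ with $\|z\|_p\le K\|w\|_p$. It has *causal gain at most $K$* if this $d$ can be given by a causal map of $w$.

We proceed in three steps. We reduce the existence of a causal law to a problem with random inputs. We then bound families of adjoint trajectories that start at different times. Finally, we connect the two by duality.

Let $w$ be a random input that takes finitely many values in $\mathcal L_p$, each with positive probability. Let $\mathcal F_t$ be generated by the restriction of $w$ to $[0,t]$. There are finitely many *branching times* $0=s_0<\dots<s_m$ such that $\mathcal F_t$ equals a fixed algebra $\mathcal G_i$ for $s_i<t\le s_{i+1}$, where $s_{m+1}=\infty$. A random $d\in\mathcal L_p$ is *adapted* if $d(t)$ is $\mathcal F_t$-measurable for almost all $t$.

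**Lemma 1.** *Suppose that every such random input satisfies*
$$\inf_{d\ \mathrm{adapted}}\mathbb E\|z\|_p^p\le K^p\,\mathbb E\|w\|_p^p. \tag{5}$$
*Then (3) has causal gain at most $K$.*

*Proof.* Fix distinct inputs $w^1,\dots,w^N$. Their causal responses $d=(d^1,\dots,d^N)$ form a closed subspace. On it, the functions
$$f_k(d)=\|z^k\|_p^p-K^p\|w^k\|_p^p$$
are convex, continuous, and bounded below.

Suppose that $\inf_d\max_kf_k(d)>0$. Separation in $\mathbb R^N$ gives a probability vector $\pi$ with $\inf_d\sum_k\pi_kf_k(d)>0$. Since the $f_k$ are bounded below, we may perturb $\pi$ to have positive entries. This contradicts (5). Hence $\inf_d\max_kf_k(d)\le0$. The infimum is attained by weak compactness, because $\|d^k\|_p\le\|z^k\|_p$.

Now form the product, over all $w\in\mathcal L_p$, of the weakly compact sets $\{d:\|z\|_p\le K\|w\|_p\}$. Causality imposes one closed condition on this product for each pair of inputs. We have shown that any finite number of these conditions can be met. By Tychonoff's theorem, all of them can be met. ∎

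Lemma 1 yields a characterization by dissipativity, which is the $\mathcal L_p$ counterpart of [1, Lemma 4]. The storage function is a convexified version of Willems's required supply [17].

**Proposition 1.** *The system (3) has causal gain at most $K$ if and only if there is a function $V:\mathbb R^n\to[0,\infty]$ with $V(0)=0$ such that, for every initial state $x(0)$, every $T>0$, and every $w\in\mathcal L_p$,*
$$\inf_{d}\Big\{V(x(T))+\int_0^T|z|_p^p\,dt\Big\}\le V(x(0))+K^p\int_0^T|w|_p^p\,dt. \tag{6}$$
*In that case, $V$ can be taken convex.*

*Proof.* *If part:* Take a random input as in Lemma 1, and continue its branching times by $s_{i+1}=s_i+1$ for $i\ge m$. On each interval $[s_i,s_{i+1}]$ and each atom of $\mathcal G_i$, choose $d$ within $2^{-i}\epsilon$ of the infimum in (6). This $d$ is adapted, and summation gives $\|z\|_p^p\le K^p\|w\|_p^p+2\epsilon$. Thus (5) holds.

*Only if part:* Let $\mathcal C$ be the convex hull of all pairs
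$$\Big(x(t),\ \int_0^t\big(K^p|w|_p^p-|z|_p^p\big)\,d\tau\Big),\qquad t\ge0,$$
that the causal law generates from rest. The second entry is non-negative, since $w$ can be set to zero after $t$ without changing the past. Hence $V(x)=\inf\{\sigma:(x,\sigma)\in\mathcal C\}$ is convex and non-negative, and $V(0)=0$.

A point of $\mathcal C$ is an average of finitely many histories. Continue each of them by the same input $w$, and average the disturbances that the law produces. Linearity of (3) and convexity of $|\cdot|_p^p$ give (6). ∎

For the second step, we need a matrix form of Hardy's lemma [18]. The classical lemma says that domination of all tail integrals is preserved under multiplication by a non-decreasing weight. The following result, proved in the Appendix, is the core of the paper.

**Lemma 2.** *Let $a_c(t)$ and $b_c(t)$ be two finite families of measurable row vectors in $\mathbb R^{1\times n}$ such that*
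$$\sum_c\int_s^\infty|b_c(t)x|^r\,dt\le\sum_c\int_s^\infty|a_c(t)x|^r\,dt<\infty \tag{7}$$
*for all $s\ge0$ and $x\in\mathbb R^n$. Let $X(t)$ be a positive definite, non-decreasing step function with finitely many jumps. Then*
$$\Big(\sum_c\int_0^\infty(b_cXb_c^T)^{r/2}dt\Big)^{1/r}\lesssim n^\theta\log(2n)\Big(\sum_c\int_0^\infty(a_cXa_c^T)^{r/2}dt\Big)^{1/r}.$$

We apply this to the adjoint of (3). Passing to the observable part changes neither gain and does not increase $n$, so we assume that $(C,A)$ is observable. For $\varphi\in\mathcal L_r$, define
$$\lambda(t)=\int_t^\infty e^{A^T(\tau-t)}C^T\varphi(\tau)\,d\tau,\qquad \zeta=\operatorname{col}(\varphi,-B^T\lambda),\qquad v=E^T\lambda .$$
Here $\lambda$ is the unique bounded solution of $\dot\lambda=-A^T\lambda-C^T\varphi$. We call $(\zeta,v)$ the *adjoint trajectory* generated by $\varphi$. Fubini's theorem gives
$$\langle\varphi,Cx\rangle=\langle\lambda,Bd+Ew\rangle, \tag{8}$$
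that is, $\langle\zeta,z\rangle=\langle v,w\rangle$. If the open-loop gain is at most $K_0$, then Hölder's inequality and time invariance give
$$\int_s^\infty|v|_r^r\,dt\le K_0^r\int_s^\infty|\zeta|_r^r\,dt\qquad\text{for all }s\ge0. \tag{9}$$

Given finitely many signals $v_i$ with starting times $s_i$, let $\mathcal Sv$ be the signal with channels
$$(\mathcal Sv)_c(t)=\Big(\sum_{i:\,s_i\le t}v_{i,c}(t)^2\Big)^{1/2}.$$

**Lemma 3.** *Suppose that (3) has open-loop gain at most $K_0$. For any finite family of adjoint trajectories $(\zeta_i,v_i)$ and any starting times $s_i\ge0$,*
$$\|\mathcal Sv\|_r\lesssim n^\theta\log(2n)\,K_0\,\|\mathcal S\zeta\|_r .$$

*Proof.* We replace the family by the solutions of one time-varying equation with the same second moments. All sums below run over the indices with $s_i\le t$. Let
$$P(t)=\sum_i\lambda_i(t)\lambda_i(t)^T.$$
We may assume that $P(t)\succ0$. Indeed, we can add the $n$ trajectories generated by the columns of $\epsilon Ce^{At}$, with starting time zero, and let $\epsilon\to0$ at the end. Their states are the columns of $\epsilon We^{At}$, where $W\succ0$ is the observability Gramian.

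Define the regression matrix $F=(\sum_i\varphi_i\lambda_i^T)P^{-1}$. It is locally integrable, and a Schur complement gives
$$FPF^T\preceq\sum_i\varphi_i\varphi_i^T. \tag{10}$$
Let $\dot\Psi=-(A^T+C^TF)\Psi$ with $\Psi(0)=I$. Between starting times,
$$\dot P=-(A^T+C^TF)P-P(A^T+C^TF)^T,$$
and at starting times $P$ has positive semi-definite jumps. Therefore $X=\Psi^{-1}P\Psi^{-T}$ is a positive definite, non-decreasing step function.

For fixed $x$, we have $xx^T\preceq\big(x^TX(0)^{-1}x\big)X(t)$ for all $t$. Hence $\Psi x$ is bounded and, by (10), $F\Psi x\in\mathcal L_r$. Thus $\varphi=F\Psi x$ generates an adjoint trajectory with $\lambda=\Psi x$.

Let $a_c$ be the rows of $K_0\operatorname{col}(F,-B^T)\Psi$, and let $b_c$ be the rows of $E^T\Psi$. Then (9) gives (7). Moreover,
$$b_cXb_c^T=(\mathcal Sv)_c^2,\qquad a_cXa_c^T\le K_0^2(\mathcal S\zeta)_c^2,$$
where we used (10). Lemma 2 completes the proof. ∎

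For the last step, we recall Burkholder's inequality [16]. If a real martingale has initial value $\Delta_0$ and differences $\Delta_1,\dots,\Delta_m$, then
$$\mathbb E\Big|\sum_i\Delta_i\Big|^r\asymp\mathbb E\Big(\sum_i\Delta_i^2\Big)^{r/2}. \tag{11}$$

**Theorem 1.** *Let $1<p<\infty$ and let $A\in\mathbb R^{n\times n}$ be Hurwitz. If (3) has open-loop gain at most $K_0$, then it has causal gain at most*
$$C_p\,n^{|1/2-1/p|}\log(2n)\,K_0,$$
*where $C_p$ depends only on $p$.*

*Proof.* We verify (5). Let $z^0$ be the response to the random input $w$ with $d=0$, and let
$$D=\inf_{d\ \mathrm{adapted}}\big(\mathbb E\|z\|_p^p\big)^{1/p}.$$
This is the distance from $z^0$ to the subspace of responses to adapted $d$ with zero input. By the Hahn–Banach theorem, there is a random signal $\operatorname{col}(\varphi,\varphi')$ that annihilates this subspace and satisfies
$$\mathbb E\|\operatorname{col}(\varphi,\varphi')\|_r^r\le1,\qquad D=\mathbb E\langle\operatorname{col}(\varphi,\varphi'),z^0\rangle .$$

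Let $(\zeta,v)$ be generated by $\varphi$, and put $\bar\zeta(t)=\mathbb E[\zeta(t)\mid\mathcal F_t]$ and $\bar v(t)=\mathbb E[v(t)\mid\mathcal F_t]$. By (8), annihilation means that
$$\mathbb E[\varphi'(t)+B^T\lambda(t)\mid\mathcal F_t]=0$$
for almost all $t$. Thus $\bar\zeta(t)$ is also the conditional expectation of $\operatorname{col}(\varphi,\varphi')(t)$, and so $\mathbb E\|\bar\zeta\|_r^r\le1$. Since $w$ is adapted, (8) also gives $D=\mathbb E\langle\bar v,w\rangle$.

Set $\varphi_0=\mathbb E[\varphi\mid\mathcal G_0]$ and $\varphi_i=\mathbb E[\varphi\mid\mathcal G_i]-\mathbb E[\varphi\mid\mathcal G_{i-1}]$ for $i\ge1$. Let $(\zeta_i,v_i)$ be generated by $\varphi_i$, and assign to it the branching time $s_i$. For almost all $t$,
$$\bar v(t)=\sum_{i:\,s_i\le t}v_i(t),\qquad\bar\zeta(t)=\sum_{i:\,s_i\le t}\zeta_i(t),$$
and both are martingale expansions. Apply (11) at each time and in each channel, and apply Lemma 3 to each outcome. This gives
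$$\mathbb E\|\bar v\|_r^r\lesssim\mathbb E\|\mathcal Sv\|_r^r\lesssim\big(n^\theta\log(2n)K_0\big)^r\,\mathbb E\|\mathcal S\zeta\|_r^r\lesssim\big(n^\theta\log(2n)K_0\big)^r .$$
Hölder's inequality now yields (5), and Lemma 1 applies. ∎

**Theorem 2.** *Let $1<p<\infty$. If $\Sigma_2$ is $(\gamma,\delta)$-similar to $\Sigma_1$ in $\mathcal L_p$, then it is causally $(\kappa\gamma,\kappa\delta)$-similar to $\Sigma_1$ in $\mathcal L_p$, with*
$$\kappa=C_p\,n^{|1-2/p|}\log^2(2n)$$
*and $C_p$ depending only on $p$.*

*Proof.* By (2) and (4), the open-loop gain of (3) is $\lesssim1$. Theorem 1 and (4) give a causal law with
$$\|y_1-y_2\|_p^2+\eta\|d_2\|_p^2\le\frac\kappa2\Big(\gamma\|u_1-u_2\|_p^2+\delta\|\operatorname{col}(u_1,u_2)\|_p^2+\mu\|d_1\|_p^2\Big),$$
provided $C_p$ is large enough. This implies (2) with $\kappa\gamma$, $\kappa\delta$, $\kappa\mu$, and $\varepsilon=\kappa\min\{\delta,\mu\}/2$. ∎

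**Remark 2.** Theorems 1 and 2 also hold when signal values are measured in the Euclidean norm. Euclidean space embeds with distortion at most 2 in a finite-dimensional $\ell_p$ space, and likewise in an $\ell_r$ space. Hence there is a matrix $L$ with $|y|_2\le|Ly|_p\le2|y|_2$. By duality, there is also a matrix $M$ with $|M\omega|_2\le|\omega|_p$ such that every $w$ equals $M\omega$ for some $\omega$ with $|\omega|_p\le2|w|_2$. Apply $L$ to the output $Cx$, and represent $w$ and $d$ pointwise through such matrices $M$. This preserves $n$ and causality, and changes the gains by bounded factors.

**Remark 3.** Theorem 1 extends to bounded measurable time-varying coefficients, provided $A$ is uniformly exponentially stable and the open-loop bound holds from rest at every initial time. Time invariance was used only to obtain (9) and to make $P$ invertible. For the latter, append $\epsilon x$ to the output. This raises the open-loop gain by $O(\epsilon)$ and makes the columns of $e^{-t}I$ states of adjoint trajectories.

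## IV. Lower Bounds

In this section, we show by two examples that the power of $n$ in Theorem 2 is optimal, and that linear time-invariant laws do not attain it for $p>2$.

**Theorem 3.** *Let $1<p<\infty$, $p\ne2$, and $n\ge9$. There are systems (1) with $n_1+n_2\le n$ such that $\Sigma_2$ is $(\gamma,1)$-similar to $\Sigma_1$ in $\mathcal L_p$ for every $\gamma>0$, and the following statements hold for every $\gamma'>0$.*

*a) Causal $(\gamma',\delta')$-similarity in $\mathcal L_p$ requires $\delta'\gtrsim n^{|1-2/p|}$.*

*b) If $p>2$, all inputs, outputs, and disturbances are scalar, and $(\gamma',\delta')$-similarity by a law with a stable proper rational transfer matrix requires $\delta'\gtrsim n^{2-4/p}$.*

*Proof.* We take $E_1=0$ and $B_2=0$. Writing $y=y_1-y_2$, $u=u_1$, and $d=d_2$, we have $y=G_1u-G_2d$ with stable strictly proper $G_1$ and $G_2$.

Suppose that every $u$ admits a $d$ with $\|y\|_p\le K_0\|u\|_p$ and $\|d\|_p\le M\|u\|_p$, for some finite $M$. After both outputs are divided by $2K_0$, the systems are $(\gamma,1)$-similar for every $\gamma>0$. A law that achieves $(\gamma',\delta')$, applied with $u_1=u_2$ and $d_1=0$, gives $\|y\|_p\le4\sqrt{\delta'}K_0\|u\|_p$ for the unscaled output. It therefore suffices to bound $K/K_0$ from below, where $K$ is the gain from $u$ to $y$ under a causal law. We need $K/K_0\gtrsim n^\theta$ for a), and $K/K_0\gtrsim n^{2\theta}$ for b).

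*The case $p>2$.* Let $J=\lfloor(n-3)/2\rfloor$ and
$$\Theta=\frac{s-1}{s+1},\qquad G_1=\frac{\Theta^J}{s+1},\qquad G_2=\frac{\Theta^{J+1}}{s+1}.$$
Then $y=\Theta^Jq$, where $q=(u-\Theta d)/(s+1)$. For every $d\in\mathcal L_p$,
$$\int_0^\infty e^{-t}\big(q(t)-\tfrac12u(t)\big)\,dt=0. \tag{12}$$

Let $f$ have the transform $\hat f(s)=8s/(s+1)^4$. We claim that
$$\|\Theta^lf\|_p\lesssim(1+l)^{-\theta},\qquad l=0,1,2,\dots \tag{13}$$
Van der Corput's lemma [19, Ch. VIII] states that, if $|\Phi''|\ge L$ on an interval $I$, then
$$\Big|\int_Ie^{i\Phi}g\Big|\le CL^{-1/2}\Big(\sup_I|g|+\int_I|g'|\Big)$$
with $C$ absolute. The Fourier integral of $(\Theta^lf)(t)$ has phase $\omega t-2l\arctan\omega$, up to a constant. On $2^j\le|\omega|\le2^{j+1}$, its second derivative has modulus $\gtrsim l\,2^j(1+2^j)^{-4}$. The supremum and variation of $\hat f(i\omega)$ there are $\lesssim2^j(1+2^j)^{-4}$. Summing over $j\in\mathbb Z$ gives $\|\Theta^lf\|_\infty\lesssim l^{-1/2}$ for $l\ge1$. Since $\|\Theta^lf\|_2=\|f\|_2$, Hölder's inequality gives (13).

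For the open-loop bound, let $g=u-\hat u(1)(s+1)f$. As $\hat f(1)=1/2$, we have $\hat g(1)=0$. Hence
$$d(t)=g(t)-2\int_t^\infty e^{t-\tau}g(\tau)\,d\tau$$
solves $\Theta d=g$, and $\|d\|_p\lesssim\|u\|_p$. With this choice, $y=\hat u(1)\Theta^Jf$. By (13), we can take $K_0\lesssim J^{-\theta}$.

Now take any causal law. Let $\epsilon_0,\dots,\epsilon_{N-1}$ be independent random signs, and put
$$u=\sum_l\epsilon_l1_{[l,l+1)},\qquad\varphi(t)=\sum_l\epsilon_le^{-(t-l)}1_{t\ge l}.$$
By (12) and causality, $\int_l^\infty e^{-(t-l)}(q-u/2)\,dt$ depends only on $u|_{[0,l]}$. It is therefore independent of $\epsilon_l$. Since $\Theta$ is all-pass,
$$\mathbb E\langle\Theta^J\varphi,y\rangle=\mathbb E\langle\varphi,q\rangle=\tfrac12\mathbb E\langle\varphi,u\rangle=\tfrac12(1-e^{-1})N .$$
Let $h$ be the response of $\Theta^J$ to $e^{-t}$, extended by zero to $t<0$. It decays exponentially and $\|h\|_2\le1$. As $r<2$,
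$$\mathbb E\|\Theta^J\varphi\|_r^r\le\int_0^\infty\Big(\sum_lh(t-l)^2\Big)^{r/2}dt\le N+O(1)$$
as $N\to\infty$. Here we used Hölder's inequality on $[0,N]$ and the decay of $h$ beyond $N$. Since $\|u\|_p^p=N$, letting $N\to\infty$ gives $K\ge(1-e^{-1})/2$. This proves a).

For b), take $u=e^{-t}$, so that $\hat q(1)=1/4$ by (12). The two-sided signal $\Theta^{-3}f$ has the transform $8s/((s+1)(s-1)^3)$, and thus equals $e^{-t}$ for $t>0$. Consequently,
$$\langle\Theta^{J-3}f,y\rangle=\langle\Theta^{-3}f,q\rangle=\tfrac14 .$$
By (13), $\|y\|_r\gtrsim J^\theta$, while $\|u\|_r\le1$. Under a linear time-invariant law, the map $u\mapsto y$ is a scalar convolution. By duality and time reversal, it has the same norm on $\mathcal L_p$ as on $\mathcal L_r$. Hence $K\gtrsim J^\theta$, which proves b).

*The case $p<2$.* Let $J=\lfloor n/3\rfloor$ and $a_j=b^j$ for $j=1,\dots,J$, where $b$ is a large integer. Take a scalar input and
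$$G_1=\operatorname{col}_j\Big(\frac{2a_j}{s+a_j}\Big),\qquad G_2=\operatorname{diag}_j\Big(\frac{s-a_j}{(s+a_j)^2}\Big).$$
Denote the channels of $y$ and $d$ by $y^j$ and $d^j$. For every $d\in\mathcal L_p$,
$$\int_0^\infty e^{-a_jt}\big(y^j(t)-u(t)\big)\,dt=0. \tag{14}$$

For the open-loop bound, choose
$$d^j(t)=2a_ju(t)-4a_j^2\int_t^\infty e^{a_j(t-\tau)}u(\tau)\,d\tau .$$
This gives $y^j(t)=4a_j^2te^{-a_jt}\hat u(a_j)$. Hence $\|y^j\|_p\le4|\langle k_j,u\rangle|$, where $k_j(t)=a_j^{1/r}e^{-a_jt}$ and $\|k_j\|_r\le1$. The intervals $I_j=[b^{-j-1/2},b^{-j+1/2})$ are disjoint. For large $b$, the part of $k_j$ outside $I_j$ has $\mathcal L_r$ norm at most $1/J$. Thus
$$|\langle k_j,u\rangle|\le\|u1_{I_j}\|_p+\|u\|_p/J,$$
and we can take $K_0=8$.

Now take any causal law. For $0\le l<a_j$, let $\epsilon_{jl}$ be independent random signs, and put
$$u=\sum_{j,l}\epsilon_{jl}1_{[l/a_j,(l+1)/a_j)},\qquad\varphi^j(t)=\sum_l\epsilon_{jl}\,e^{-(a_jt-l)}1_{a_jt\ge l}.$$
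As before, (14) and causality give
$$\mathbb E\langle\varphi,y\rangle=\sum_j\mathbb E\langle\varphi^j,u\rangle=(1-e^{-1})J.$$
We have $|\varphi^j(t)|\le2\min\{1,e^{1-t}\}$, so $\|\varphi\|_r\le4J^{1/r}$. Since $u$ is supported in $[0,1]$ and $p<2$, we also have $\mathbb E\|u\|_p\le(\mathbb E\|u\|_2^2)^{1/2}=\sqrt J$. Therefore $K\gtrsim J^{1/2-1/r}=J^\theta$, which proves a). ∎

**Remark 4.** By Proposition 1, statement a) applies to every proof of similarity by a storage function, whatever its form. Statement b) applies in particular to stabilizing static state feedback, which suffices for $p=2$ [1, Lemma 3]. The example for $p>2$ has scalar signals and so also covers Euclidean norms. The example for $p<2$ uses the channel-wise norm.

## V. Conclusion

We studied how the equivalence of open-loop and causal (γ,δ)-similarity changes when $\mathcal L_2$ is replaced by $\mathcal L_p$, $1<p<\infty$. For stable linear systems of total order $n$ and channel-wise norms, the worst-case loss in $(\gamma,\delta)$ is $n^{|1-2/p|}$, up to a factor $\log^2(2n)$ and constants depending on $p$. Within this loss, every similarity is certified by a convex storage function. For $p>2$, linear time-invariant laws can lose the square of this power.

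Several questions remain. We do not know whether the logarithm is needed, nor the exact exponent for $p<2$ under Euclidean norms. Our proof also gives no efficient procedure for computing the law or the storage function.

## Appendix

### A. Proof of Lemma 2

Write
$$\alpha=\sum_c\int_0^\infty(a_cXa_c^T)^{r/2}dt,\qquad\beta=\sum_c\int_0^\infty(b_cXb_c^T)^{r/2}dt.$$
Both are finite. We may assume that $\beta>0$, and then $\alpha>0$ by (7). With $\rho=(\alpha/\beta)^{1/r}$, we must show that
$$1\lesssim\rho\,n^\theta\log(2n). \tag{15}$$
The idea is to split each increment of $X$ into pieces, according to how long they stay significant relative to later values of $X$. We then apply (7) to each piece.

*Step 1: Normalization.* Condition (7) does not involve $X$. By dominated convergence, we may therefore take $X$ continuous, piecewise linear, non-decreasing, and eventually constant. Extend the data to $[-1,0)$ by $X(t)=(1+t)X(0)$ and $a_c=b_c=0$.

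Let $m_a$ be the probability measure on pairs $\omega=(t,c)$ with density $(a_cXa_c^T)^{r/2}/\alpha$. Define $m_b$ likewise on a disjoint set of pairs, and let $m=m_a+m_b$. Let $h=h_\omega$ be the corresponding row $a_c(t)$ or $b_c(t)$, scaled so that $hX(t)h^T=1$.

Use $m(\{\text{times}\le t\})+1-e^{-t-1}$ as a new time variable, again denoted by $t$. It ranges over $[0,3)$, and the time marginal of $m$ is now dominated by Lebesgue measure. The function $X_t$ is Lipschitz, with $X_0=0$ and $X_t\succeq\epsilon tI$ for some $\epsilon>0$. Set $X_t=0$ for $t<0$. Set $H_t=X_t^{-1}$ for $0<t<3$ and $H_t=0$ for $t\ge3$. Then $H_t$ is non-increasing and
$$(h_\omega x)^2\le x^TH_tx. \tag{16}$$
Condition (7) becomes
$$\|1_{t\ge s}\,hx\|_{L_r(m_b)}\le\rho\,\|1_{t\ge s}\,hx\|_{L_r(m_a)}. \tag{17}$$

Let $\xi$ denote a column of $\dot X_s^{1/2}$. We write $\int d\nu$ for summation over these columns and integration over $s\in(0,3)$. Thus
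$$X_t=\int_{s\le t}\xi\xi^T\,d\nu,\qquad\int_{s\le t}(h_\omega\xi)^2\,d\nu=1. \tag{18}$$

*Step 2: Decomposition.* Choose an integer $k\ge4$ with $k\lesssim\log(2n)$ and
$$2^{-k}kn\le c_0, \tag{19}$$
where $c_0\le1$ is an absolute constant fixed in Step 6. Define
$$Q_s=k\int_s^3(t-s)^{k-1}H_t\,dt,\qquad\Lambda_s=\big(X_s^{1/2}Q_sX_s^{1/2}\big)^{1/k}.$$
On $[0,3)$, the matrix $Q_s$ is continuously differentiable, positive definite, and non-increasing. Monotonicity of $H$ gives $Q_s\succeq(t-s)^kH_t$ for $t>s$.

For $j\in\mathbb Z$ and $\ell>0$, let
$$g_j(\ell)=\frac{2^{jk}}{2^{jk}+\ell^k},\qquad\psi_j=g_j-g_{j-1}.$$
Then $\sum_j\psi_j=1$ and
$$0\le\psi_j(\ell)\le\min\big\{1,\ (2^j/\ell)^k,\ (\ell/2^{j-1})^k\big\}.$$
In particular, $\sum_j2^j\psi_j(\ell)\le8\ell$. For a column $\xi$ at time $s$, put $\tilde\xi=X_s^{-1/2}\xi$ and
$$\xi_j=X_s^{1/2}\psi_j(\Lambda_s)\tilde\xi,\qquad\sigma_j^2=\tilde\xi^T\psi_j(\Lambda_s)\tilde\xi,\qquad F_j(\omega)=1_{t\ge s}\,h_\omega\xi_j ,$$
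with $\sigma_j\ge0$. We have $\sum_j\xi_j=\xi$, $\xi_j^TH_s\xi_j\le\sigma_j^2$, and $\xi_j^TQ_s\xi_j\le2^{jk}\sigma_j^2$. By (16),
$$F_j(\omega)^2\le\sigma_j^2\min\big\{1,\ \big(2^j/(t-s)\big)^k\big\},\qquad t>s. \tag{20}$$
By (18) and Fubini's theorem,
$$\int\Big\|\sum_jF_j\Big\|_{L_2(m_b)}^2d\nu=1. \tag{21}$$

*Step 3: Total duration of the pieces.* We claim that
$$\int\sum_j2^j\sigma_j^2\,d\nu\le24kn. \tag{22}$$
Differentiating $\operatorname{tr}\Lambda=\operatorname{tr}\big((XQ)^{1/k}\big)$ gives
$$k\,\frac{d}{ds}\operatorname{tr}\Lambda=\operatorname{tr}\big(\Lambda X^{-1/2}\dot XX^{-1/2}\big)+\operatorname{tr}\big(\Lambda^{1-k}X^{1/2}\dot QX^{1/2}\big). \tag{23}$$
Let $e$ be a unit eigenvector of $\Lambda_s$ with eigenvalue $\ell$. The function
$$\tau\mapsto e^TX_s^{1/2}H_{s+\tau}X_s^{1/2}e$$
is non-increasing, at most 1, and eventually zero. It therefore equals $\mathbb P(U>\tau)$ for a bounded random variable $U\ge0$. The definition of $Q_s$ gives $\ell^k=\mathbb EU^k$. By Jensen's inequality,
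$$-e^TX_s^{1/2}\dot Q_sX_s^{1/2}e=k\,\mathbb EU^{k-1}\le k\ell^{k-1}.$$
The last term in (23) is thus at least $-kn$. Since $\operatorname{tr}\Lambda_s$ tends to zero at both ends of $(0,3)$, integration gives $\int\tilde\xi^T\Lambda_s\tilde\xi\,d\nu\le3kn$. This proves (22).

*Step 4: Total energy of the pieces.* We claim that
$$\int\sum_j\|F_j\|_{L_2(m)}^2\,d\nu\lesssim k. \tag{24}$$
For fixed $s$, let $W_j=\{\omega:2^{j-k}\le t-s\le2^{j+1}\}$. By (20), the integral of $F_j^2$ outside $W_j$ is at most $2^{1-k}2^j\sigma_j^2$. By (19) and (22), these parts contribute $\lesssim1$ to (24).

For the remaining parts, define $R_{j,s}=X_s+2^{jk}Q_s^{-1}$ and
$$f_j=X_s^{1/2}g_j(\Lambda_s)\tilde\xi=\xi-X_sR_{j,s}^{-1}\xi.$$
Then $\xi_j=f_j-f_{j-1}$, $R_{j,s}\succeq X_s$, and $\dot R_{j,s}\succeq\dot X_s$. It suffices to prove that
$$\sum_j\iint_{2^{j-k}\le t-s\le2^{j+2}}(h_\omega f_j)^2\,d\nu\,dm\lesssim k. \tag{25}$$

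Fix $j$ and $\omega$, and abbreviate $R_{j,s}$ to $R_s$. Let
$$s_-=\max\{0,t-2^{j+k+1}\},\qquad s_+=t-2^{j-k},\qquad\pi_s=h(X_s-X_{s_-}).$$
Only the case $s_+>0$ contributes. We split $hf_j$ into a recent and an old part:
$$hf_j=(h-\pi_sR_s^{-1})\xi-hX_{s_-}R_s^{-1}\xi. \tag{26}$$

The recent part is a recursive least-squares residual, in the sense of [20]. Since $\dot\pi=h\dot X$ and $\dot R\succeq\dot X$,
$$\frac d{ds}\big(\pi R^{-1}\pi^T\big)\le h\dot Xh^T-(h-\pi R^{-1})\dot X(h-\pi R^{-1})^T .$$
As $\pi_{s_-}=0$, integration gives
$$\int_{s_-\le s\le s_+}\big((h-\pi_sR_s^{-1})\xi\big)^2d\nu\le\int_{s_-\le s\le s_+}(h\xi)^2\,d\nu .$$
For fixed $\omega$, each $s$ lies in $[s_-,s_+]$ for at most $2k+2$ values of $j$. By (18), and since $m$ has mass 2, the recent parts contribute $\lesssim k$ to (25).

For the old part, let $L=2^{j+k}$. In the range of (25), we have $X_{s_-}\preceq X_{s-L}$. Since $hX_{s_-}h^T\le1$, the Cauchy–Schwarz inequality gives
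$$(hX_{s_-}R_s^{-1}\xi)^2\le\xi^TR_s^{-1}X_{s-L}R_s^{-1}\xi .$$
The right side does not depend on $\omega$, and the relevant set of $\omega$ has measure at most $2^{j+2}$. Using $\dot X\preceq\dot R$ and integrating by parts, we find
$$\begin{aligned}
\int\xi^TR_s^{-1}X_{s-L}R_s^{-1}\xi\,d\nu
&\le-\int_0^3\operatorname{tr}\Big(X_{s-L}\,\frac d{ds}R_s^{-1}\Big)ds\\
&\le\int_0^3\operatorname{tr}\big(\dot X_{s-L}R_s^{-1}\big)ds\ \le\ \int\xi^TH_{s+L}\,\xi\,d\nu .
\end{aligned}$$
Monotonicity of $H$ gives $\sum_j2^{j+k}H_{s+2^{j+k}}\preceq2\int_s^3H_t\,dt$. The squares of the old parts therefore contribute at most
$$2^{3-k}\int_0^3\operatorname{tr}(H_tX_t)\,dt=24n\,2^{-k}\lesssim1.$$
This proves (25), and hence (24).

Define $e_j\ge0$ by $e_j^2=\|F_j\|_{L_2(m)}^2+2^j\sigma_j^2/n$. Then (22) and (24) give
$$\int\sum_je_j^2\,d\nu\lesssim k,\qquad|F_j|\le\sigma_j\le\sqrt n\,2^{-j/2}e_j. \tag{27}$$

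*Step 5: The case $r<2$.* Here $\theta=1/r-1/2$. Use Hölder's inequality on $\{0\le t-s\le2^{j+1}\}$ and (20) elsewhere. Since $kr/2\ge2$ and $2^k\ge n$,
$$\|F_j\|_{L_r(m_a)}\lesssim2^{j\theta}e_j+2^{j/r}2^{-k/2}\sigma_j\lesssim2^{j\theta}e_j .$$
By (17), $\|F_j\|_{L_r(m_b)}\lesssim\rho\,2^{j\theta}e_j$. Combining this with (27) gives
$$\|F_j\|_{L_p(m_b)}\le\|F_j\|_{L_r(m_b)}^{r-1}\,\sigma_j^{2-r}\lesssim\rho^{r-1}n^{r\theta}2^{-j\theta}e_j .$$
Consequently,
$$\begin{aligned}
\Big\|\sum_jF_j\Big\|_{L_2(m_b)}^2&\le2\sum_{i\le j}\|F_i\|_{L_r(m_b)}\|F_j\|_{L_p(m_b)}\\
&\lesssim(\rho n^\theta)^r\sum_{i\le j}2^{(i-j)\theta}e_ie_j\ \lesssim\ (\rho n^\theta)^r\sum_je_j^2 .
\end{aligned}$$
Integrating and using (21) and (27), we obtain $1\lesssim(\rho n^\theta)^rk$. This implies (15).

*Step 6: The case $r\ge2$.* Here $\theta=1/2-1/r$. Write $F_j=F_j'+F_j''$, where $F_j'=1_{W_j}F_j$. On the shell $2^i\le t-s<2^{i+1}$, inequality (20) bounds the $L_2(m_b)$ norm of $\sum_jF_j''$ by
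$$\sum_{j>i+k}2^{(i-j)/2}\,2^{j/2}\sigma_j+\sum_{j<i}2^{(j-i)(k-1)/2}\,2^{j/2}\sigma_j .$$
This is the convolution of the sequence $(2^{j/2}\sigma_j)$ with a sequence whose sum is at most an absolute constant times $2^{-k/2}$. Young's inequality and (22) give
$$\int\Big\|\sum_jF_j''\Big\|_{L_2(m_b)}^2d\nu\le C\,2^{-k}kn$$
with $C$ absolute. We fix $c_0$ in (19) so that this is at most $1/4$. Each $\omega$ lies in at most $k+2$ of the sets $W_j$. By (21) and the triangle inequality,
$$\frac14\le(k+2)\int\sum_j\|F_j'\|_{L_2(m_b)}^2\,d\nu .$$
Finally, Hölder's inequality, (17), and (27) give
$$\|F_j'\|_{L_2(m_b)}\le2^{(j+1)\theta}\rho\,\|F_j\|_{L_r(m_a)}\le2^{(j+1)\theta}\rho\,e_j^{2/r}\sigma_j^{2\theta}\lesssim\rho\,n^\theta e_j .$$
Hence $1\lesssim(\rho n^\theta)^2k^2$, which is (15). ∎
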